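\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qbad}{q_{\mathrm{bad}}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Cvx}{\mathsf{Conv}}
\newcommand{\Fail}{\mathsf{Fail}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cube}{cube}

\begin{document}

\title{On the generic decidability of the existence of polyhedral invariants in real affine transition systems}
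\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a bad control state can be proved unreachable by an inductive invariant made of convex polyhedra is undecidable, even for programs in linear arithmetic.

In this article, we show that for real variables and polyhedra with real coefficients, the hard instances are nowhere dense.
For every control flow graph, one sound procedure settles the question on an open dense set of values of the coefficients of the affine guards and assignments.
Neither the variables nor the number of constraints are bounded.
On this set, polyhedra prove safety whenever arbitrary convex sets do.

Boundedness gives more.
For semialgebraic transitions with bounded ranges, the procedure terminates for almost every rescaling and translation of their outputs.
For affine systems with bounded guards and a cube of initial states, the smoothed complexity is polynomial in the size and magnitude of the data, once the numbers of variables and control states are fixed.
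\end{abstract}

\section{Introduction}
\label{sec:intro}
Polyhedral analysis~\cite{CH78} attaches a system of linear inequalities to each control state of a program.
If these inequalities hold initially, are preserved by the transitions, and are contradictory at the bad state, then the program is safe.
Analyzers look for such a \emph{separating inductive invariant} by widening.
When they fail, the user does not learn whether the fault lies with the widening or with the polyhedra themselves.

Monniaux~\cite{Mon19} asked whether an algorithm could tell.
It can if the directions of the constraints are fixed~\cite{GM12} or, over the reals, if their number is bounded~\cite{Mon19}.
Without such a bound, he proved the problem undecidable, first with a quadratic guard~\cite{Mon19}, and recently with linear arithmetic alone and six variables~\cite{Mon26}.
For finite unions of polyhedra, Fijalkow et al.~\cite{FLOOPW25} proved undecidability for unguarded affine programs, and decidability for closed invariants of a single unguarded linear loop.

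Both of Monniaux's reductions keep the execution exactly on a parabola, and they break if a coefficient moves slightly.
This leaves part of the original question, whether heuristics are needed, unanswered.
Is there a region of coefficients throughout which the problem is hard, or does hardness always rest on exact coincidences?

A related line of work, on hybrid systems, obtains terminating procedures by adding noise to the semantics, or by assuming that safety withstands noise~\cite{Fra99,AB01,DPR07,Rat14}.
Control theory likewise knows that a bounded convex set that is invariant \emph{with a margin} can be replaced by a polytope~\cite{Bla94}; we use this idea throughout.
Here, however, the semantics is exact and no margin is assumed.
Closer in spirit are the partial algorithms of Neumann~\cite{Neu21} for real linear recurrences, and of Neumann and Tembo~\cite{NT26} for the termination of a single real linear loop, which halt on the instances whose answer is stable under changes of the coefficients.

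In this article, we prove three results, for arbitrary control flow, real variables, and polyhedra with real coefficients.
\begin{itemize}
\item For semialgebraic transitions with bounded ranges, the problem is decided for almost every choice of one gain and one offset per transition, the guards being left untouched (Theorem~\ref{thm:ae}).
\item For affine systems, \emph{bounded or not}, it is decided on an open dense set of coefficients (Theorem~\ref{thm:dense}).
This is our main result: every box of coefficients contains a smaller box, which can be computed, on which the answer is constant and known.
\item For affine systems with bounded guards and a cube of initial states, it has smoothed polynomial complexity for fixed numbers of variables and control states (Theorem~\ref{thm:smoothed}), although it is undecidable for that class.
\end{itemize}
In all three, a negative answer certifies that \emph{no convex invariant whatsoever} proves safety.

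\section{Decidability for almost all bounded systems}

\begin{definition}[Separating invariant]
A \emph{system} in dimension $d\geq 1$ has finitely many control states, and finitely many edges $e:p\to q$, each labeled with a relation $\tau_e\subseteq\RR^d\times\RR^d$.
Loops and parallel edges are allowed.
There is an initial state $\qin$ without incoming edges, a nonempty rational polytope $I$ of initial values (possibly a point), and a bad state $\qbad\neq\qin$.

A \emph{separating invariant} is a family of sets $C_q\subseteq\RR^d$ such that $I\subseteq C_{\qin}$, $C_{\qbad}=\emptyset$, and $\tau_e(C_p)\subseteq C_q$ for all $e:p\to q$.
It is \emph{convex} if each $C_q$ is, and \emph{polyhedral} if each $C_q$ is a finite intersection of closed half-spaces.
\end{definition}

Consider a family of systems in which the $\tau_e$ depend on parameters $\theta\in\RR^n$, through formulas of real arithmetic with rational coefficients.
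Let $\Poly\subseteq\Cvx\subseteq\RR^n$ be the sets of parameters for which there is a polyhedral, respectively convex, separating invariant.
Let $\Poly_j$ be the set of those for which $j$ constraints per state suffice.

Let $C^0$ be $I$ at $\qin$ and empty elsewhere, and iterate without widening:
\[
C_q^{j+1}=\conv\Big(C_q^j\cup\bigcup_{e:p\to q}\tau_e(C_p^j)\Big).
\]
The union of the iterates is the least convex inductive family containing the initial values.
The complement of $\Cvx$ is thus the union of the sets $\Fail_j=\{\theta\mid C^j_{\qbad}\neq\emptyset\}$.

\begin{definition}[Regular parameters]
We call $\theta$ \emph{regular} if it is interior to some $\Poly_j$ or to some $\Fail_j$.
Regular parameters form an open set.
\end{definition}

\begin{remark}\label{rem:procedure}
There is a procedure which, given the family and arbitrarily precise approximations of $\theta$, answers ``there is a polyhedral separating invariant'' or ``there is no convex separating invariant''.
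It never errs, and it terminates on all regular~$\theta$.
For rational $\theta$, positive answers come with an invariant with algebraic coefficients.
\end{remark}

\begin{proof}
The set $\Poly_j$ is defined by a formula of real arithmetic, as observed in~\cite{Mon19}.
So is $\Fail_j$, by Carath\'eodory's theorem.
Both increase with~$j$.
At step $j$, take a rational box of side $2^{-j}$ containing $\theta$, and test by quantifier elimination whether it is included in one of the two.
\end{proof}

Call $\theta$ \emph{generic} if its coordinates are algebraically independent over~$\QQ$.
Almost all points are generic.
No nonzero rational polynomial changes sign near a generic point, so such a point is interior to every semialgebraic set defined over $\QQ$ that contains it.
Hence
\begin{equation}\label{eq:generic}
\text{every generic point outside $\Cvx\setminus\Poly$ is regular.}
\end{equation}

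\begin{theorem}\label{thm:ae}
Consider a system whose relations $\tau_e$ are semialgebraic, defined over $\QQ$, and have bounded ranges $\tau_e(\RR^d)$.
Replace each $\tau_e$ by $\{(x,\lambda_e y+b_e)\mid (x,y)\in\tau_e\}$, where $\lambda_e\in\RR$ and $b_e\in\RR^d$.
Then almost every $\theta=(\lambda_e,b_e)_e$ is regular.
\end{theorem}

\begin{proof}
By \eqref{eq:generic}, it is enough to show that $E=\Cvx\setminus\Poly$ is null.
For $\theta\in E$, the least convex separating invariant $C$ is bounded, and there is $j$ such that $C_q^j$ and $C_q$ have the same affine hull for all~$q$.
Let $E_j$ be the Borel set of those $\theta\in E$ for which this holds at step~$j$.
Choose, semialgebraically in $\theta$, a point $c_q(\theta)$ in the relative interior of $C_q^j$, or $0$ if that set is empty.
These functions are continuously differentiable on an open set of full measure~\cite{vdD98}.

For $0<t<1$, let $\Phi_t(\theta)$ replace $(\lambda_e,b_e)$ by $\big((1-t)\lambda_e,\,(1-t)b_e+t\,c_q(\theta)\big)$ on each edge $e:p\to q$.
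If $\theta\in E_j$ and $C_q\neq\emptyset$, the new transitions map $C_p$ into $(1-t)C_q+t\,c_q$.
The closure of this set is a compact subset of the relative interior of $C_q$, so it lies in a polytope $P_q\subseteq C_q$.
These polytopes, with $I$ at $\qin$ and $\emptyset$ where $C_q$ is empty, form a separating invariant for $\Phi_t(\theta)$.
Thus $\Phi_t(E_j)$ is disjoint from~$E$.

If $E_j$ were not null, it would contain a compact set $K$ of positive measure, inside a ball on which the $c_q$ are Lipschitz.
On that ball $\Phi_t$ is the identity plus $t$ times a Lipschitz map, so the measure of $\Phi_t(K)$ tends to that of $K$ as $t\to0$.
But the disjoint sets $K$ and $\Phi_t(K)$ both lie in an $O(t)$-neighborhood of $K$, whose measure also tends to that of~$K$.
This is impossible.
\end{proof}

\section{Decidability on an open dense set of affine systems}

\begin{definition}[Affine shape]
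An \emph{affine shape} fixes $d$, $I$, the control flow graph and, for each edge $e$, a number $k_e\geq0$ of inputs and a number $m_e\geq0$ of tests, each marked with a comparison $\rhd_i\in\{>,\geq\}$.
It defines the family
\[
\tau_e=\big\{(x,f_e(x,u))\ \big|\ u\in\RR^{k_e},\ g_{e,i}(x,u)\rhd_i 0\text{ for }1\leq i\leq m_e\big\},
\]
whose parameter $\theta\in\RR^n$ lists all coefficients of the affine maps $f_e$ and of the affine functions $g_{e,i}$.
\end{definition}

Any system in linear real arithmetic is a member of such a family, once disjunctions are split into parallel edges.

\begin{theorem}\label{thm:dense}
For every affine shape, the regular parameters form an open dense subset of $\RR^n$.
On this set, the procedure of Remark~\ref{rem:procedure} decides the existence of a polyhedral separating invariant, and one exists as soon as a convex one does.
\end{theorem}

The argument for Theorem~\ref{thm:ae} fails for unbounded sets.
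The obstacle is again the parabola: no polyhedron fits between the region $y\geq x^2$ and an invertible affine copy of it.
Such regions arise naturally, for instance from the loop $(x,y):=(2x,4y)$.
We shall show that, after a perturbation, this difficulty is confined to disjoint simple cycles of the graph.
There we shrink the invariant by a \emph{projective} map, and then change coordinates so that the system is affine again.

We need some convex analysis~\cite{Roc70}.
Let $C$ be a nonempty closed convex set, $\rec C$ its recession cone, and $\lin C=\rec C\cap-\rec C$ its lineality space.
Let $W(C)$ be the span of $\rec C$, and $U(C)$ the common kernel of the linear forms bounded on~$C$.
Then $\lin C\subseteq W(C)\subseteq U(C)$.
If $\rec C=\lin C$, then $C$ is the sum of $\lin C$ and a compact set, and the three spaces coincide.

Add a coordinate $x_0$, and identify a direction $r$ with $(0,r)$.
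Let $\widehat C$ be the closed cone generated by $\{1\}\times C$; its section by $x_0=0$ is $\rec C$.
Affine functions and maps extend to linear ones on the larger space, for which we keep the same names.
The linear part of $f$ is written $\bar f$.

\begin{definition}[Height]
A \emph{height} on $C$ is an affine function $\ell$ such that $\ell>0$ on $C$ and $\bar\ell>0$ on $\rec C\setminus\lin C$.
Equivalently, $\ell$ is positive on $\widehat C\setminus\lin C$.
A height is necessarily constant along $\lin C$.
\end{definition}

\begin{lemma}\label{lem:height}
\begin{enumerate}
\item[(i)] Heights form a nonempty open subset of the affine functions constant along $\lin C$.
A height plus an affine function nonnegative on $C$ is a height.
\item[(ii)] On $C$, each height lies between two positive multiples of $1+\dist(\cdot,\lin C)$.
\item[(iii)] Let $O$ be an open cone, invariant under translation by $\lin C$, containing $\widehat C\setminus\lin C$.
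There are finitely many heights $\psi_j$ such that $\{\zeta\mid\forall j\ \psi_j(\zeta)\geq0\}\subseteq O\cup\lin C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work modulo $\lin C$.
Then $\widehat C$ is a closed pointed cone, and heights are the interior points of its dual cone; this gives~(i).
The unit vectors of $\widehat C$ form a compact set, which gives~(ii).
At each unit vector outside $O$ some height is negative, and these vectors also form a compact set, which gives~(iii).
\end{proof}

\begin{lemma}\label{lem:back}
Let $g_1,\dots,g_m$ be affine functions, all positive at some point of $C\times\RR^k$, and let $D=\{z\in C\times\RR^k\mid\forall i\ g_i(z)\geq0\}$.
Every height $\psi$ on $D$ can be written
$\psi(x,u)=\varphi(x)+\sum_i\mu_i\,g_i(x,u)$,
where $\mu_i\geq0$ and $\varphi$ is a height on~$C$.
\end{lemma}

\begin{proof}
Let $\ell$ be a height on~$C$.
As a function of $(x,u)$ it is constant along $\lin D$, so $\psi\geq\varepsilon\ell$ on $D$ for some $\varepsilon>0$, by Lemma~\ref{lem:height}(ii).
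Slater's condition holds, so there are multipliers $\mu_i\geq0$ such that $\psi-\varepsilon\ell-\sum_i\mu_ig_i\geq0$ on $C\times\RR^k$.
This function cannot depend on $u$, and adding $\varepsilon\ell$ to it gives a height on~$C$.
\end{proof}

We shall also use the following consequence of \cite[Theorems 9.1 and 9.8]{Roc70}.
Let $D_e$ be finitely many nonempty closed convex sets, and $f_e$ affine maps such that $(r_e)_e\mapsto\sum_e\bar f_e(r_e)$ is injective on $\bigoplus_e W(D_e)$.
Then
\begin{equation}\label{eq:rock}
\rec\ \overline{\conv}\bigcup_e f_e(D_e)=\sum_e\bar f_e(\rec D_e).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\Omega\subseteq\RR^n$ be open and nonempty.
By \eqref{eq:generic}, we may assume that $\Omega$ contains a generic point of $\Cvx$, and we must find in $\Omega$ a generic point of $\Poly$.

All our perturbations follow analytic curves $t\mapsto\theta_t$ through a generic point $\theta_0\in\Omega$.
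A nonzero rational polynomial does not vanish at $\theta_0$, so it has only isolated zeros along the curve.
Hence $\theta_t$ is generic and in $\Omega$ for all small $t$, with countably many exceptions.
``Small $t>0$'' will always exclude these exceptions.

A \emph{weak invariant} is a family of closed convex sets that is a separating invariant once all tests are made strict.
The closure of a convex separating invariant is a weak invariant.
Given a weak invariant $C$ and an edge $e:p\to q$, put
\[
Z_e=C_p\times\RR^{k_e},\qquad D_e=\{z\in Z_e\mid\forall i\ g_{e,i}(z)\geq0\}.
\]
Call $e$ \emph{live} if its tests are all positive at some point of~$Z_e$.
Such points are then dense in $D_e$, so inductiveness means that $f_e(D_e)\subseteq C_q$ for all live~$e$.
For nonempty $C_q$, write $L_q$, $W_q$, $U_q$ for $\lin C_q$, $W(C_q)$, $U(C_q)$.

Call a live edge \emph{passing} if some $v\in\rec Z_e$ has $\bar g_{e,i}(v)>0$ for all~$i$.
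Then $v\in\rec D_e$.
Adding a large multiple of $v$ takes any point of $Z_e$ into $D_e$, and any vector of $\rec Z_e$ into $\rec D_e$.
Therefore
\begin{equation}\label{eq:passing}
W(D_e)=W_p\times\RR^{k_e}\quad\text{and}\quad U(D_e)=U_p\times\RR^{k_e}\qquad\text{if $e$ is passing.}
\end{equation}

Among all pairs of a generic $\theta\in\Omega$ and a weak invariant $C$ for it, choose one that minimizes
\[
\sum_{C_q\neq\emptyset}\dim L_q+\sum_{e\text{ live}}\dim W(D_e).
\]
Shrinking the sets cannot increase this sum, so we may take for $C$ the least weak invariant of~$\theta$.
Then $C_{\qin}=I$, every other $C_q$ is the closed convex hull of the $f_e(D_e)$ over the live edges entering $q$, and every state with $C_q\neq\emptyset$ is reached from $\qin$ by live edges.

\paragraph{If a live edge is not passing, then $\rec D_e=\lin D_e$}
Take a height $\ell$ on $D_e$ and replace each $g_{e,i}$ by $g_{e,i}-t\ell$, for small $t>0$.
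Some $z_0\in Z_e$ makes all old and new tests positive.
The new domain $D'$ is included in~$D_e$.
Otherwise, the segment from $z_0$ to a point of $D'\setminus D_e$ would contain a point $z\in D_e\cap D'$ at which some $g_{e,i}$ vanishes, whereas $g_{e,i}(z)\geq t\ell(z)>0$.
So $C$ is still a weak invariant.

A vector $r\in\rec D'\setminus\lin D_e$ would satisfy $\bar g_{e,i}(r)\geq t\bar\ell(r)>0$ for all $i$, and $e$ would be passing.
Thus $W(D')\subseteq\lin D_e$, and minimality gives $W(D_e)=\lin D_e$.

\paragraph{If $\rec C_q\neq L_q$, then $L_q$ is spanned by incoming lines}
Let $L'\subseteq L_q$ be the sum of the $\bar f_e(\lin D_e)$ over the live edges entering~$q$; we claim that $L'=L_q$.
Take $v\in\rec C_q\setminus L_q$, a height $\ell$ on $C_q$, and heights $\ell_e$ on the~$D_e$.
Replace these $f_e$ by $f'_e=f_e+t\ell_e v$, for small $t>0$.
For $z\in D_e$ we have $f'_e(z)\in C_q$ and
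\[
\ell(f'_e(z))\geq t\,\bar\ell(v)\,\ell_e(z),\qquad \dist(f'_e(z),L')=O(\ell_e(z)),
\]
the latter by Lemma~\ref{lem:height}(ii).
For large $K$, we may thus replace $C_q$ by $\{x\in C_q\mid\dist(x,L')\leq K\ell(x)\}$ and keep a weak invariant.
Along a line in this set $\ell$ is constant, so the direction of the line is in~$L'$.
Minimality gives $L'=L_q$.

\paragraph{Every live edge is passing or has a compact domain}
We count dimensions, as is done for general representations of quivers~\cite{Sch92}.
Let $\alpha_q\leq\beta_q$ be the dimensions of $L_q\subseteq U_q$, and $\alpha_e\leq\beta_e$ those of $\lin D_e\subseteq U(D_e)$.
Sums below range over nonempty states and live edges.

A linear form is bounded on $C_q$ if and only if it is bounded on each incoming $f_e(D_e)$.
So $U_q=\sum_{e\to q}\bar f_e(U(D_e))$, and $\beta_q\leq\sum_{e\to q}\beta_e$.
By the previous paragraph, either $\alpha_q=\beta_q$ or $\alpha_q\leq\sum_{e\to q}\alpha_e$.

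The flags $L_q\subseteq U_q$ are defined over a field $\mathbb F$ whose transcendence degree is at most the total dimension of the flag varieties,
\[
\sum_q\big[\beta_q(d-\beta_q)+\alpha_q(\beta_q-\alpha_q)\big].
\]
Let $\nu$ be the number of live edges for which $\bar g_e:L_p\times\RR^{k_e}\to\RR^{m_e}$ is neither injective nor surjective.
The coefficients of each such $\bar g_e$ satisfy a nontrivial polynomial equation over~$\mathbb F$.

Next, $\lin D_e=(L_p\times\RR^{k_e})\cap\ker\bar g_e$, and $U(D_e)$ is $U_p\times\RR^{k_e}$ if $e$ is passing and $\lin D_e$ otherwise.
Both are defined over the extension of $\mathbb F$ by the coefficients of the tests.
Over that extension, the inclusions $\bar f_e(\lin D_e)\subseteq L_q$ and $\bar f_e(U(D_e))\subseteq U_q$ impose $\beta_e(d-\beta_q)+\alpha_e(\beta_q-\alpha_q)$ independent linear equations on~$\bar f_e$.

Since $\theta$ is generic, the total number of these equations cannot exceed the transcendence degree of~$\mathbb F$.
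Hence
\[
\nu\leq\sum_q\Big[\Big(\beta_q-\sum_{e\to q}\beta_e\Big)(d-\beta_q)+\Big(\alpha_q-\sum_{e\to q}\alpha_e\Big)(\beta_q-\alpha_q)\Big]\leq0 .
\]
If $\bar g_e$ is surjective on $L_p\times\RR^{k_e}$, then $e$ is passing.
A live edge that is not passing therefore has $\bar g_e$ injective there, so $\rec D_e=\lin D_e=\{0\}$.

\paragraph{Critical cycles are disjoint}
Call a nonempty state \emph{wide} if $W_q=\RR^d$, and \emph{narrow} otherwise.
Call a live edge \emph{critical} if its domain is unbounded and its target is narrow.
A critical edge $e:p\to q$ is passing.
By \eqref{eq:passing}, $\bar f_e$ maps the nonzero space $W_p\times\RR^{k_e}$ into~$W_q$.
The square matrix $A_e=\bar f_e(\cdot,0)$ is invertible by genericity, so $\dim W_p\leq\dim W_q$ and $p$ is narrow too.

On the narrow states, start from $W'=W$ and iterate
\[
W'_q:=\sum_{e:p\to q\text{ critical}}\bar f_e(W'_p\times\RR^{k_e}).
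\]
The spaces decrease to a fixed point $W'$, with dimensions $w_q<d$.
The same count as above, for the Grassmannians containing the $W'_q$, gives
\[
\sum_q\Big(w_q-\sum_{e:p\to q\text{ critical}}(w_p+k_e)\Big)(d-w_q)\geq0 .
\]
No term is positive, so for every narrow $q$,
\begin{equation}\label{eq:direct}
w_q=\sum_{e:p\to q\text{ critical}}(w_p+k_e).
\end{equation}
In other words, the map $\bigoplus_e(W'_p\times\RR^{k_e})\to W'_q$ is bijective.

We claim that $W'=W$.
Along a cycle of critical edges, the $W_q$ have equal dimensions, so $A_eW_p=W_q$ and the iteration never changes them.
Treat the other narrow states in topological order.
If $W'_p=W_p$ for all critical edges $p\to q$, then \eqref{eq:rock} applies, since the other live edges entering $q$ have compact domains.
It gives
\begin{equation}\label{eq:rec}
\rec C_q=\bigoplus_{e\to q\text{ critical}}\bar f_e(\rec D_e),
\end{equation}
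with each $\bar f_e$ injective on $W(D_e)$, and hence $W_q=W'_q$.
(At $\qin$ both sides are zero.)
Now that $W'=W$ everywhere, \eqref{eq:rec} holds at all narrow states.
We draw three consequences.
\begin{enumerate}
\item[(a)] If a live edge $e$ enters a narrow state $q$ and $\varphi$ is a height on $C_q$, then $\varphi\circ f_e$ is a height on~$D_e$.
Indeed, by \eqref{eq:rec}, $\bar f_e$ maps $\rec D_e\setminus\lin D_e$ into $\rec C_q\setminus L_q$.
\item[(b)] An edge on a cycle of critical edges has no inputs, and is the only critical edge entering its target.
Indeed, all terms in \eqref{eq:direct} are positive, and $w_p=w_q$ for this edge.
The simple cycles of critical edges, which we call \emph{critical cycles}, are thus pairwise disjoint.
\item[(c)] On a critical cycle, $\lin D_e=L_p$ and $A_eL_p=L_q$.
Indeed, \eqref{eq:rec} gives $L_q=A_e(\lin D_e)$ with $\lin D_e\subseteq L_p$, and dimensions cannot drop around a cycle.
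\end{enumerate}

\paragraph{On a cycle of live edges, every $C_q$ has nonempty interior}
For a live edge, $\aff D_e=\aff Z_e$, so $f_e(\cdot,0)$ maps $\aff C_p$ injectively into $\aff C_q$.
Around a simple live cycle, these affine hulls therefore have the same dimension, and each is preserved by the composite map.
By genericity, the linear part of this map has distinct eigenvalues, none equal to~$1$.
An invariant affine subspace thus contains the fixed point, and its direction is one of finitely many subspaces.
So it is defined by equations algebraic over the coefficients of the cycle.

Follow a shortest live path from $\qin$ to the cycle, applying the maps $f_e(\cdot,0)$ to a vertex of~$I$.
The result lies in $\aff C_q$, where $q$ is the end of the path.
If $\aff C_q\neq\RR^d$, this is a nontrivial equation on the constant term of the last edge of the path, with coefficients algebraic over the other coordinates of~$\theta$.
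This contradicts genericity.

\paragraph{Outside the critical cycles, finitely many inequalities suffice}
We perturb three kinds of edges $e:p\to q$, all with the same small $t>0$.
For each we find a set $T_e\subseteq C_q$ and finitely many heights on $C_p$, called \emph{requirements} at $p$, with the following property.
Whenever these heights are nonnegative at a point $x\in\RR^d$, all successors of $x$ along the new edge lie in~$T_e$, even with non-strict tests.
\begin{itemize}
\item \emph{The edge is not live, and $C_p\neq\emptyset$.}
By separation, some convex combination $\sum_i\mu_ig_{e,i}$ is nonpositive on $Z_e$, and thus independent of~$u$.
Take a height $\ell\geq1$ on $C_p$ and replace each $g_{e,i}$ by $g'_{e,i}=g_{e,i}-t\ell$.
Then $-\sum_i\mu_ig'_{e,i}-t/2$ is a height on $C_p$, and where it is nonnegative some new test fails.
Take $T_e=\emptyset$.

\item \emph{The edge is live, $D_e$ is compact, and $q$ is narrow with $C_q$ of nonempty interior.}
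Replace $f_e$ by $(1-t)f_e+tc$, with $c$ interior to~$C_q$.
A bounded open neighborhood of $D_e$ is now mapped into a compact subset $T_e$ of the interior of~$C_q$.
Apply Lemma~\ref{lem:height}(iii) to $D_e$ and the cone over this neighborhood, then Lemma~\ref{lem:back}.

\item \emph{The edge is live and $q$ is wide.}
Replace $f_e$ by $f_e+t\ell v$, where $\ell$ is a height on $D_e$ and $v$ is interior to $\rec C_q$.
Let $O$ be the complement of the closure of $\{x_0\geq0\}\setminus\widehat C_q$.
It is an open cone, invariant under $L_q$, and $O\cap\{x_0\geq0\}\subseteq\widehat C_q$.
It contains $(1,x)$ for $x$ interior to~$C_q$.
It also contains $(0,r)$ for $r$ interior to $\rec C_q$: fixing $c\in C_q$, any nearby $(\varepsilon,r')$ with $\varepsilon\geq0$ equals $\varepsilon(1,c)+(0,r'-\varepsilon c)\in\widehat C_q$.
So the new map sends $\widehat D_e\setminus\lin D_e$ into~$O$.
Apply Lemma~\ref{lem:height}(iii) to the preimage of $O$, then Lemma~\ref{lem:back}, and take $T_e=C_q$.
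\end{itemize}
Fix this $t$.
The new parameter is generic and lies in~$\Omega$.

The remaining live edges are unchanged and have narrow targets.
Each is critical, or enters a state whose set has empty interior.
By the previous paragraph and~(b), the only simple cycles they form are the critical cycles, and no other remaining edge enters a state of a critical cycle.
Process the remaining edges that are not on critical cycles in reverse topological order.
For each requirement $\varphi$ at the target of $e$, the function $\varphi\circ f_e$ is a height on $D_e$ by~(a).
Lemma~\ref{lem:back} turns it into a height at the source, which we add to the requirements there.

Let $P_q$ be empty if $C_q$ is, and otherwise the polyhedron on which all requirements at $q$ are nonnegative.
Then $P_q\supseteq C_q$, and $P$ is inductive along every edge outside the critical cycles.
For $q$ on a critical cycle, let $T_q$ be the union of the $T_e$ over the other edges entering $q$ from nonempty states.
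It is a compact subset of the interior of~$C_q$.
It remains to perturb each critical cycle and to find polyhedra $P'_q$, inductive along it, such that $T_q\subseteq P'_q\subseteq P_q$.

\paragraph{On a critical cycle, a projective contraction is conjugate to an affine perturbation}
Number the states of the cycle modulo its length $s$, with edge $i$ going from $i$ to $i+1$.
Take heights $\ell_i$ on $D_i$ and points $c_i$ interior to $C_i$, and define linear maps on $\RR^{1+d}$ by
\[
F_i(\zeta)=f_i(\zeta)+t\,\ell_i(\zeta)\,(1,c_{i+1}),
\]
where $t$ is a new parameter.
By~(c), $F_i$ maps $L_i$ onto $L_{i+1}$.
For $t>0$ it maps $\widehat D_i\setminus L_i$ into the interior of $\widehat C_{i+1}$.
Lemmas \ref{lem:height}(iii) and~\ref{lem:back} give a finite set $\Xi_i$ of heights on $C_i$, depending on $t$, such that for all $\zeta\in\RR^{1+d}$,
\begin{equation}\label{eq:cycle}
\big(\forall\xi\in\Xi_i\ \ \xi(\zeta)\geq0\big)\ \land\ \big(\forall j\ \ g_{i,j}(\zeta)\geq0\big)\ \Rightarrow\ F_i(\zeta)\in\widehat C_{i+1}.
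\end{equation}

The $F_i$ do not preserve $x_0$, so they are not affine assignments.
However, $F_{s-1}\cdots F_0$ acts on $\RR^{1+d}/L_0$.
At $t=0$ it has there the eigenvalue $1$, with left eigenvector $x_0$, and this eigenvalue is simple by genericity.
For $t$ near $0$, it therefore has an eigenvalue $\rho_0>0$ and a left eigenvector $\eta_0$, analytic in $t$ and equal to $1$ and $x_0$ at $t=0$.
For $1\leq i<s$, put $\eta_i=\eta_0F_{s-1}\cdots F_i$ and $\rho_i=1$.
Then for all $i$, the form $\eta_i$ vanishes on $L_i$, equals $x_0$ at $t=0$, and satisfies $\eta_{i+1}F_i=\rho_i\eta_i$.

Let $H_i(x_0,x)=(\eta_i(x_0,x),x)$.
This map fixes $L_i$ pointwise and is the identity at $t=0$.
Give edge $i$ the new assignment and tests
\[
\rho_i^{-1}H_{i+1}F_iH_i^{-1}\qquad\text{and}\qquad g_{i,j}\circ H_i^{-1}.
\]
The new assignment preserves $x_0$, so it is affine.
The new coefficients are analytic in $t$, and are the old ones at $t=0$.

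Let $t>0$ be small.
Then $H_i^{-1}(\{1\}\times T_i)\subseteq\widehat C_i$.
By Lemma~\ref{lem:height}(i), $\varphi\circ H_i$ is a height on $C_i$ for each requirement $\varphi$ at~$i$.
Add these heights to $\Xi_i$, and put
\[
P'_i=\{x\mid\forall\xi\in\Xi_i\ \ \xi(H_i^{-1}(1,x))\geq0\}.
\]
Then $T_i\subseteq P'_i\subseteq P_i$.
Suppose that $x\in P'_i$ passes the new tests, with successor $x'$.
By \eqref{eq:cycle} applied to $\zeta=H_i^{-1}(1,x)$, we get $H_{i+1}^{-1}(1,x')=\rho_i^{-1}F_i(\zeta)\in\widehat C_{i+1}$, so $x'\in P'_{i+1}$.

Doing this on all critical cycles with the same $t$ gives a generic point of $\Omega$ with a polyhedral separating invariant.
\end{proof}

Real coefficients are needed in this theorem.
Take an unguarded loop in the plane, with matrix close to $\mathrm{diag}(-2,1/2)$, started off its contracting axis.
A strip along the expanding eigenvector is invariant, and avoids any bounded bad region that lies outside it.
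Every invariant polyhedron contains a line in that direction.
When its slope is irrational, the only invariant polyhedron with rational coefficients is the whole plane.

\section{Smoothed complexity}
The procedure of Remark~\ref{rem:procedure} comes with no time bound.
We now bound the running time of another one, on an arbitrary bounded system whose coefficients receive a small random perturbation~\cite{ST04}.
As in~\cite{BV06}, the algorithm reads binary digits of the coefficients on demand, and the bound holds with prescribed probability.
Distances are in the maximum norm, and $\cube(y,r)$ is the closed ball of center $y$ and radius~$r$.

\begin{theorem}\label{thm:smoothed}
Consider an affine shape with $N$ control states, $n\geq1$ coefficients, and $I=[-1,1]^d$.
Let $M\geq1$ be an integer, $\theta^*\in[-M,M]^n$ and $0<\sigma\leq1$.
Assume that for all $\theta\in\cube(\theta^*,\sigma)$, each guard $\{z\mid\forall i\ g_{e,i}(z)\geq0\}$ lies in $[-M,M]^{d+k_e}$.

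There is an algorithm which, given the shape, $M$ and $\theta\in\cube(\theta^*,\sigma)$, can stop only by producing a separating invariant made of rational polytopes, or by correctly stating that there is no convex separating invariant.
If $\theta$ is uniform in $\cube(\theta^*,\sigma)$, then for every $0<\delta<1$, with probability at least $1-\delta$, it stops within time
\[
\left(\frac{2nM}{\sigma\delta}\right)^{O(d^2N^2)} .
\]
\end{theorem}

\begin{proof}
Put $B=2nM/(\sigma\delta)$ and $R=3nM^2$.
Constants in $O(\cdot)$ are absolute.
The number $R$ bounds the Lipschitz constants of the $f_e$ and $g_{e,i}$, and their values on $[-M,M]^{d+k_e}$.
For a finite set $V\subseteq\RR^d$, let
\[
G_e(V,a)=\big\{z\in(\conv V\times\RR^{k_e})\cap[-M,M]^{d+k_e}\ \big|\ \forall i\ g_{e,i}(z)\geq a\big\}.
\]

The algorithm runs in rounds, for $\eta=1,\frac12,\frac14,\dots$
In each round it truncates $\theta$, so that assignments and tests change by at most $\eta$ on $[-M,M]^{d+k_e}$; a tilde marks the truncated data.
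It then runs two iterations.
Each starts from $V_{\qin}=\{-1,1\}^d$, the other $V_q$ being empty, and adds points of the grid $\eta\ZZ^d$ until nothing changes.
\begin{itemize}
\item The \emph{outer} iteration adds $y$ to $V_q$ if, for some $e:p\to q$, it is within $2\eta$ of $\tilde f_e(\tilde G_e(V_p,-\eta))$.
At the end, all grid points within $\eta$ of a true successor of $\conv V_p$ are in $V_q$, so the polytopes $\conv V_q$ are inductive.
If $V_{\qbad}$ is empty, the algorithm outputs them.
\item The \emph{inner} iteration adds $y$ to $V_q$ if, for some $e:p\to q$, every corner of $\cube(y,2\eta)$ is within $\eta$ of $\tilde f_e(\tilde G_e(V_p,2\eta))$.
There is then a true successor of $\conv V_p$ in each closed orthant at $y$, so $y$ is in their convex hull.
By induction, every convex separating invariant contains the~$V_q$.
If $\tilde G_e(V_p,2\eta)\neq\emptyset$ for an edge entering $\qbad$, the algorithm answers that there is none.
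\end{itemize}
Each test is a linear program, and a round takes time $(NB/\eta)^{O(d)}$.
We show that, for some $\eta=B^{-O(dN^2)}$, the round is inconclusive with probability at most~$\delta$.

From now on, $V$ is the result of an idealized inner iteration, which adds $y$ when $\cube(y,2\eta)\subseteq f_e(G_e(V_p,3\eta))$.
The actual inner iteration adds at least these points.
Call $e$ \emph{active} if $G_e(V_p,3\eta)\neq\emptyset$.
If an edge entering $\qbad$ is active, the round is conclusive.

\paragraph{With high probability, no guard is borderline and no matrix is nearly singular}
Let $\theta^a$ be $\theta$ with $a$ added to the constant term of every test.
As $a$ grows, $V$ and the set of active edges grow, and the latter changes at most $n$ times.
Call $\theta$ \emph{borderline} if $\theta^{-s}$ and $\theta^{s}$ have different active edges.
For each $\theta$, the set of $a$ such that $\theta^a$ is borderline has measure at most $2sn$.
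The laws of $\theta$ and $\theta^a$ are at total variation distance at most $n|a|/(2\sigma)$.
Averaging over $a\in[0,a_0]$, we find that $\theta$ is borderline with probability at most $2sn/a_0+na_0/(2\sigma)$.
This is $\delta/4$ for $a_0=\sigma\delta/(4n)$ and $s=a_0\delta/(16n)=B^{-O(1)}$.

Let $A_e=\bar f_e(\cdot,0)$.
A column of $A_e$ is within Euclidean distance $\rho$ of the span of the others with probability at most $\sqrt d\,\rho/\sigma$.
The inverses of these distances are the Euclidean norms of the rows of $A_e^{-1}$.
So with probability at least $1-\delta/4$, all $\|A_e^{-1}\|$ are at most $B^{O(1)}$.

Let $E$ be the set of $\theta\in\cube(\theta^*,\sigma)$ that are not borderline, satisfy this bound, and make the round inconclusive.
We must show that $E$ has probability at most $\delta/2$.
Assume $6\eta\leq s$, fix $\theta\in E$ and put $P_q=\conv V_q\subseteq[-R,R]^d$.
Then $P_{\qbad}=\emptyset$.
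Since $\theta$ is not borderline, each active edge has a point $z_e\in G_e(V_p,s)$, and each inactive edge has $G_e(V_p,-2\eta)=\emptyset$.

\paragraph{The sets $P_q$ are thick and nearly inductive}
Let $e:p\to q$ be active, and put $J_e=f_e(G_e(V_p,3\eta))$.
Suppose that $P_p$ contains $\cube(c,\rho)$ with $\rho\leq1$, and write $z_e=(x,u)$.
Contract $\cube((c,u),\rho)$ towards $z_e$ with ratio $s/(6R^2)$.
All tests are at least $s/2$ on the result, which therefore lies in $G_e(V_p,3\eta)$.
So $J_e$ contains a cube of radius $2\rho'$, where $\rho'=\rho B^{-O(1)}$.
If $3\eta\leq\rho'$, then $P_q$ contains the concentric cube of radius~$\rho'$.

Each state with $P_q\neq\emptyset$ is reached from $\qin$ by fewer than $N$ active edges.
Hence there is $r=B^{-O(N)}$, independent of $\theta$ and $\eta$, such that if $3\eta\leq r$, then all nonempty $P_q$ and all $J_e$ contain cubes of radius~$2r$.
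Choose $c_q\in r\ZZ^d\cap[-R,R]^d$ with $\cube(c_q,r)\subseteq P_q$, or $c_q=0$ if $P_q$ is empty.
Sorting parameters by the lexicographically first possible tuple $c=(c_q)_q$ splits $E$ into $B^{O(dN^2)}$ sets~$E_c$.

Let $e$ be active and $z\in G_e(V_p,-2\eta)$.
Moving $z$ a fraction $5\eta/s$ of the way to $z_e$ puts it in $G_e(V_p,3\eta)$.
Moving its image a fraction $3\eta/r$ of the way to the center of the cube in $J_e$ gives a point $y$ with $\cube(y,3\eta)\subseteq J_e$.
A grid point nearest to $y$ is then in~$V_q$.
Thus
\begin{equation}\label{eq:near}
\dist(f_e(z),P_q)+3\eta\leq\varepsilon,\qquad\text{where }\varepsilon=B^{O(1)}\eta/r .
\end{equation}

\paragraph{Each $E_c$ has many disjoint copies}
Let $\Phi_t$ replace each $f_e$, for $e:p\to q$, by $c_q+\exp(-t)(f_e-c_q)$.
For fixed $c$, this is a one-parameter group of affine maps of~$\RR^n$.
Put $t_0=2\varepsilon/r$, and assume $\eta$ small enough that $t_0\leq1$.
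For $t\geq t_0$ we have $(1-\exp(-t))\,r\geq\varepsilon$.
By \eqref{eq:near} and the convexity of $P_q\supseteq\cube(c_q,r)$, every point within $3\eta$ of the new image of $G_e(V_p,-2\eta)$ lies in~$P_q$.
So for $\theta\in E_c$, the outer iteration on $\Phi_t(\theta)$ never leaves the $P_q$, and it succeeds.
Therefore $\Phi_t(E_c)\cap E=\emptyset$ for all $t\geq t_0$, and the sets $\Phi_{jt_0}(E_c)$, $j=0,1,2,\dots$, are pairwise disjoint.

For $0\leq t\leq t_1=\sigma/(2nR)$, the map $\Phi_t$ has Jacobian at least $1/3$.
It sends $\cube(\theta^*,\sigma)$ into $\cube(\theta^*,\sigma+\sigma/n)$, whose volume is at most three times as large.
So $E_c$ has probability at most $9t_0/t_1$.
Summing over $c$, the set $E$ has probability at most $B^{O(dN^2)}\eta$.
Some $\eta=B^{-O(dN^2)}$ makes this at most $\delta/2$ and meets all the conditions imposed above.
\end{proof}

\begin{remark}
The existence of a polyhedral separating invariant is undecidable for rational systems of the kind considered in Theorem~\ref{thm:smoothed}, with $d=7$ and $N$ fixed.
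\end{remark}

\begin{proof}
Apply the reduction of~\cite{Mon26} to a universal two-counter machine preceded by an assignment of its input.%
\footnote{That reduction is stated over $\ZZ$ and $\QQ$. It also works over $\RR$: a rational invariant remains inductive there, and in Lemma~2 of~\cite{Mon26} it is enough to scale the ray so that its $t'$ coordinate is~$1$.}
This gives systems with six variables and a fixed number of states.
Homogenize them with a variable $x_0$, and add to each guard the tests $x_0>0$ and $\|\zeta\|\leq1$, where $\zeta=(x_0,x)$.
Add an initial edge, guarded by $\|\zeta\|\leq1$, that assigns the initial value with $x_0=1$.
At each state but the new initial one, add a loop $\zeta:=\zeta/2$ guarded by $\|\zeta\|\leq K$, where $K$ bounds the outputs of the other edges.
All guards stay bounded under small perturbations.

A separating invariant $(P_q)$ of the old system gives the cones $\widehat P_q$ for the new one.
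Conversely, intersect a polyhedral separating invariant of the new system with $\|\zeta\|\leq K$.
At each old state, the resulting polytope is stable under halving, so it is empty or contains~$0$.
Every point of the cone it generates thus has arbitrarily small positive multiples in it.
The sections of these cones by $x_0=1$ therefore form a polyhedral separating invariant of the old system.
\end{proof}

\section{Perspectives}
Over the reals, the affine systems that defeat exact polyhedral analysis form a nowhere dense set.
Outside that set, if no polyhedral proof exists, then no convex domain will do better on the same control flow graph: the system is unsafe, or one needs a nonconvex invariant.

These results suit systems whose coefficients are measured or tuned.
They promise nothing for a given program built on exact coincidences, such as unit increments, equality tests, or variables left unchanged by a transition.
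Some freedom in the linear parts is indeed necessary.
A loop that applies an irrational rotation, started away from its center, has an invariant disc but no invariant bounded polygon, however its constant terms are moved.
It would be useful to know which smaller sets of coefficients are enough.

We do not know whether the exceptional set in Theorem~\ref{thm:dense} has measure zero.
Our perturbations depend on the lines contained in the invariant, and we have not shown that these vary regularly enough with the coefficients for the argument of Theorem~\ref{thm:ae} to apply.
Nor do we know whether the exponent in Theorem~\ref{thm:smoothed} can be made independent of the number of control states.

\end{document}
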